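# On how far two-stage recommenders with independent features can exceed the sum of their parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Hron et al. (2021) argued that a two-stage recommender is more than the sum of its parts, and that it benefits from learning which items each nominator handles. We determine how large these two effects can be when expected rewards are linear in independent symmetric features and each nominator reads only a subset of the features. We measure a system by its gain in expected reward over uniformly random recommendations. Its *parts* are the best possible nominator used alone, and an ideal ranker applied to the best fixed list of $N$ items.

For every catalogue, no system with $N$ nominators, however trained, exceeds the sum of these parts by more than a factor $O(\kappa_N)$, where $\kappa_N$ is an explicit tail statistic of a single feature. The same factor bounds the advantage of learned over random item pools. For every symmetric feature distribution with a finite mean, an example with at most $N$ nominators attains both bounds up to a universal constant, provided the random baseline fixes its feature subsets before the pools are drawn. The worst-case factor is therefore bounded in $N$ for log-concave and Weibull features, and is of order $N^{1/\beta}$ for Pareto features of index $\beta>1$.

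## 1 Introduction

Large recommender systems usually work in two stages. Several fast *nominators* each propose a candidate from their own item pool, and a more accurate *ranker* decides which candidate to serve. Speed limits what a nominator can take into account, which Hron et al. [1] model by hiding some of the features from it.

Their experiments show that the assembled system can be much better than any one nominator. They also prove that two common training rules can incur linear regret, and they improve on random pools by learning the allocation with a Mixture-of-Experts. One question they leave open is how much the ranker can gain over the best misspecified nominator. It is equally natural to ask how much any method of learning pools could gain.

We answer both questions for linear rewards with independent symmetric features. The bounds hold for all training procedures and all nominator architectures, because they use only the restriction on what each nominator sees. Our contributions are:

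1. For Gaussian features, the ranker adds to the best nominator at most six times what it would earn from a fixed list of $N$ items (Proposition 1).

2. For arbitrary independent symmetric features with finite means, a system earns at most $O(\kappa_N)$ times the sum of its parts (Proposition 2). This is our main result, and it gives a regret lower bound for every learning algorithm. The Gaussian tools, concentration and Sudakov minoration, fail at this level of generality, so the proof takes another route.

3. Under the same assumptions, learned pools beat random pools by at most $O(\kappa_N)$ (Proposition 3). For *each* feature distribution, one simple catalogue attains both factors up to a universal constant (Proposition 4).

## 2 Two-stage systems and their parts

Each item $a$ in a finite set $\mathcal A$ has a fixed vector $x_a\in\mathbb R^d$. A random context $u\in\mathbb R^d$ gives it expected reward $\langle u,x_a\rangle$. Unless stated otherwise, we make the following assumption.

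**Assumption 1.** The features $u_1,\dots,u_d$ are independent, symmetric and integrable, and none is almost surely zero.

We are given a nonempty family $\mathcal S$ of admissible *views* $S\subseteq[d]$. We write $u_S$ for $u$ with the coordinates outside $S$ set to zero. Nominator $n\in[N]$ has a view $S_n\in\mathcal S$ and a pool $\mathcal A_n\subseteq\mathcal A$, and it proposes an item of $\mathcal A_n$ by any measurable function of $u_{S_n}$. The ranker sees all of $u$ and picks a nominator $J\in[N]$. Write $A_n$ for the vector of the $n$th nominee and $A=A_J$. The *value* of the system is $\mathbb E\langle u,A\rangle$.

The components may share randomness that is independent of $u$. In upper bounds we condition on it, so all rules are deterministic. The synthetic model of [1] is a special case, with one coordinate of $u$ for each item–feature pair and each view containing the pairs for a chosen set of features.

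Let $V_N$ be the supremum of the value over all views, pools and rules with $N$ nominators. The two **parts** are
$$
V_1=\max_{S\in\mathcal S}\mathbb E\max_{a}\langle u_S,x_a\rangle,
\qquad
L_N=\max_{\mathcal C\subseteq\mathcal A,\ 1\le|\mathcal C|\le N}\mathbb E\max_{a\in\mathcal C}\langle u,x_a\rangle .
$$
Thus $V_1$ is what the best nominator earns without a ranker, and $L_N$ is what the ranker earns when its candidates ignore the context.

A uniformly random recommender has value zero, and an unrestricted one has value $V_\star=\mathbb E\max_a\langle u,x_a\rangle$. If contexts are i.i.d. over $T$ rounds, conditioning on the past shows that every learning two-stage system has regret
$$
\mathbb E[\mathrm R_T^{\mathtt{2s}}]\ \ge\ T\,(V_\star-V_N). \tag{1}
$$

**Notation.** Let $X=\{x_a:a\in\mathcal A\}$. For $B\subseteq X$, put
$$
h_B(z)=\max_{x\in B}\langle z,x\rangle,\qquad \|z\|_B=h_B(z)+h_B(-z).
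$$
The latter is a seminorm, and $\mathbb E\|z\|_B=2\,\mathbb Eh_B(z)$ for symmetric $z$.

We write $Y\preceq Z$ if $\mathbb EF(Y)\le\mathbb EF(Z)$ for all convex $F$. The quantities $V_1(z)$ and $L_N(z)$, defined with $z$ in place of $u$, are monotone in this order. The symbol $\varepsilon$ denotes independent uniform signs, and $C$ denotes universal constants.

For a real random variable $Z$, let $q$ be the nonincreasing function on $(0,1)$ such that $q(\xi)$ has the law of $|Z|$ when $\xi$ is uniform. Set
$$
m_Z(M)=M\int_0^{1/M}q(s)\,ds,\qquad M\ge1 .
$$
This is the mean of the top $1/M$ fraction of $|Z|$. It is nondecreasing in $M$, and $m_Z(kM)\le k\,m_Z(M)$ for $k\ge1$. Throughout, $N\ge2$.

## 3 Comparing a system with its parts

### 3.1 Gaussian features

The Gaussian case has a short proof and a small constant. It also allows item intercepts and arbitrary linear views, such as the linear user towers of [1]. Correlated Gaussian features reduce to this case by whitening.

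**Proposition 1.** *Let $u\sim\mathcal N(0,I)$, and let item $a$ have expected reward $b_a+\langle u,x_a\rangle$. Suppose nominator $n$ depends only on $P_nu$, for an orthogonal projection $P_n$. Then the expected reward of the system is at most*
$$
\max_n\ \mathbb E\max_a\big(b_a+\langle P_nu,x_a\rangle\big)+6L_N,
$$
*where $L_N$ is computed without the intercepts.*

**Proof.** Call the first term $V$. Farthest-point selection gives $N$ points $B\subseteq X$ and a number $\delta$ such that the points are $\delta$-separated and every $x_a$ is within $\delta$ of some $\pi_a\in B$. If $|X|\le N$, take $B=X$ and $\delta=0$.

Let $e_N$ be the expected maximum of $N$ independent standard normal variables. The Sudakov–Fernique inequality [11] says that larger increment variances give a larger expected maximum. Hence $L_N\ge\delta e_N/\sqrt2$.

If nominator $n$ proposes $a_n$, its reward is at most $h_B(u)+F_n+G_n$, where
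$$
F_n=\max_a\big(b_a+\langle P_nu,x_a-\pi_a\rangle\big),\qquad
G_n=\langle(I-P_n)u,\ x_{a_n}-\pi_{a_n}\rangle .
$$
By Jensen's inequality, $\mathbb EF_n\le V+\mathbb Eh_B(-P_nu)\le V+L_N$.

Let $G$ be standard normal. Since $F_n$ is $\delta$-Lipschitz, the Clark–Ocone formula represents $F_n-\mathbb EF_n$ by a continuous martingale with quadratic variation at most $\delta^2$. Thus $F_n-\mathbb EF_n\preceq\delta G$. Given $P_nu$, the variable $G_n$ is a centred Gaussian with variance at most $\delta^2$. Lemma 1(c) (Appendix A) therefore gives $F_n-\mathbb EF_n+G_n\preceq\sqrt2\,\delta G$.

By Lemma 2, the expected maximum of these $N$ variables is at most $2\sqrt2\,\delta e_N\le4L_N$. The total is at most $L_N+(V+L_N)+4L_N$. ∎

### 3.2 Arbitrary independent features

For a feature with law $\mu$ and tail mean $m$, define
$$
\kappa_N(\mu)=\sup\Big\{\frac{m(nM)}{m(M)}:\ n,M\in\mathbb R,\ 1\le n\le N,\ M\ge n\Big\}\in[1,N].
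$$
Up to constants, this is the most that the expected maximum of $M$ draws of $|u_i|$ can grow when the sample is enlarged by a factor $n\le\min(M,N)$.

| Feature distribution | $m(M)$ | $\kappa_N$ |
|---|---|---|
| Symmetric log-concave density | concave in $\log M$ | at most $2$ |
| Weibull tail $e^{-t^\alpha}$, $\alpha\le1$ | $\mathbb E(\log M+E)^{1/\alpha}$, $E\sim\mathrm{Exp}(1)$ | increases to $2^{1/\alpha}$ |
| Standard log-normal magnitude | $\asymp e^{\sqrt{2\log M}}$ | $\asymp e^{(2-\sqrt2)\sqrt{\log N}}$ |
| Pareto tail $t^{-\beta}$, $\beta>1$ | $\frac{\beta}{\beta-1}M^{1/\beta}$ | $N^{1/\beta}$ |
| $\pm1$ with total probability $p$, else $0$ | $\min(1,pM)$ | $\min(N,p^{-1/2})$ |

**Proposition 2.** *Under Assumption 1, let $\kappa$ be the largest value of $\kappa_N$ among the laws of the $u_i$. For every catalogue and every family of views,*
$$
V_N\le C\kappa\,(V_1+L_N).
$$

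By (1), every learning algorithm then has regret at least $T\big(V_\star-C\kappa(V_1+L_N)\big)$. In particular, if $\kappa(V_1+L_N)=o(V_\star)$ along a sequence of instances, its regret is at least $1-o(1)$ times that of uniformly random recommendations.

The proof first removes the very rare feature values. It then conditions on the ranker's choice $J$ and splits what remains into a martingale and a drift. One nominator could collect the martingale by itself. The drift is limited because $J$ takes only $N$ values, and we show that a fixed list could collect it.

**Proof.** Translating $X$ changes no value, so assume $0\in X$. For a list $B\ni0$ we have $0\le h_B\le\|\cdot\|_B$, and we write
$$
\psi_x(z)=\big(\langle z,x\rangle-h_B(z)\big)_+ .
$$
Let $\lambda$ be the uniform law on $(-1,1)$. Represent the features as
$$
u_i=\operatorname{sgn}(\omega_i)\,q_i(\xi_i),\qquad \xi_i=|\omega_i|,\qquad \omega\sim\lambda^{\otimes d}.
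$$
Split $u=w+y$, with *tail* $w_i=u_i\mathbf 1\{\xi_i\le N^{-2}\}$ and *core* $y_i=u_i-w_i$. We also regard $y_i$ as an odd function on $(-1,1)$.

**(I) The tail.** Apply Lemma 3 to $w\preceq u$. It gives a list $B\ni0$ of size at most $N$ with $\mathbb E\psi_x(w)\le2L_N/N$ for all $x\in X$. Each $\psi_x$ is 1-Lipschitz for $\|\cdot\|_X$. With $\tau=4V_1$, it follows that
$$
\langle w,A\rangle\le h_B(w)+\max_n\|w_{S_n}\|_X+\tau+\sum_{n=1}^N\big(\psi_{A_n}(w_{S_n^c})-\tau\big)_+ .
$$
The event $\|w_{S_n}\|_X\le\tau$ has probability at least $1/2$ and is independent of $w_{S_n^c}$. On this event, $\psi_x(w)\ge(\psi_x(w_{S_n^c})-\tau)_+$. Hence
$$
\mathbb E\big(\psi_x(w_{S_n^c})-\tau\big)_+\le4L_N/N\qquad\text{for each fixed }x\in X.
$$
The same bound holds for $x=A_n$, which is independent of $w_{S_n^c}$. Lemma 4 gives $\mathbb E\max_n\|w_{S_n}\|_X\le8\kappa V_1$. Altogether,
$$
\mathbb E\langle w,A\rangle\le5L_N+12\kappa V_1. \tag{2}
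$$

**(II) Splitting the core.** Define a nonincreasing envelope and its odd extension by
$$
\rho_i(s)=\begin{cases}q_i(N^{-2}),&s\le1/N,\\ q_i(s^{4/3}),&s>1/N,\end{cases}
\qquad \zeta_i(s)=\operatorname{sgn}(s)\,\rho_i(|s|).
$$
We also write $\zeta$ for the random vector obtained by evaluating the $\zeta_i$ at independent draws from $\lambda$. With $\sigma(s)=\operatorname{sgn}(s)|s|^{4/3}$, we have
$$
|y_i(s)|\le|\zeta_i(s)|,\qquad |y_i(\sigma(s))|\le|\zeta_i(s)|,\qquad
\int F(\sigma(s))\,\lambda(ds)=\tfrac34\int F(o)\,|o|^{-1/4}\lambda(do). \tag{3}
$$
By Lemma 5, $\zeta\preceq4\kappa u$, and every seminorm satisfies
$$
(\mathbb E\|\zeta\|^2)^{1/2}\le\sqrt2\,N\,\mathbb E\|\zeta\|. \tag{4}
$$

Condition on $J=n$ and reveal the $\omega_i$ one at a time, *starting with those in $S_n$*. Let $f_i$ be the $\lambda$-density of $\omega_i$ given $J$ and the coordinates revealed earlier. Then $\prod_if_i(\omega_i)=1/\mathbb P(J=n)$ almost surely. Put
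$$
\Omega_i=\{o:f_i(o)>16|o|^{-1/4}\},\qquad
\chi_i=\mathbf 1\{\omega_i\in\Omega_i\},\qquad
\beta_i=\int_{\Omega_i^c}y_if_i\,d\lambda .
$$
We call $i$ *flagged* if $\chi_i=1$. Write $y=g+v$, where
$$
g_i=(1-\chi_i)\,y_i(\omega_i)-\beta_i,\qquad v_i=\chi_i\,y_i(\omega_i)+\beta_i .
$$
The $g_i$ are martingale differences in the order of revelation. By (3), the conditional probability that $(1-\chi_i)|y_i(\omega_i)|$ exceeds $t\ge0$ is at most
$$
16\int\mathbf 1\{|y_i(o)|>t\}\,|o|^{-1/4}\lambda(do)\le22\,\mathbb P(|\zeta_i|>t).
$$
Lemma 1(a)–(c) now gives $g\preceq44\zeta$ conditionally on $J$. Given $J$, the vector $A$ is determined before any coordinate outside $S_J$ is revealed. Therefore
$$
\mathbb E\langle g,A\rangle=\mathbb E\langle g_{S_J},A\rangle\le\mathbb Eh_X(g_{S_J})\le44\,V_1(\zeta). \tag{5}
$$
Since $y\preceq\zeta$ and $v=y-g$, every seminorm also satisfies
$$
(\mathbb E\|v\|^k)^{1/k}\le45\,(\mathbb E\|\zeta\|^k)^{1/k},\qquad k=1,2. \tag{6}
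$$

**(III) The cost of the drift.** Define
$$
H_i=\tfrac12\int(\sqrt{f_i}-1)^2d\lambda=1-\int\sqrt{f_i}\,d\lambda,\qquad
\Gamma_i=H_i+\chi_i\log(4/\xi_i),\qquad \Gamma=\sum_i\Gamma_i .
$$
For $f\ge16$ we have $f^{3/4}-f^{1/2}\le\frac49(\sqrt f-1)^2$. Indeed, with $t=f^{1/4}\ge2$, the left side divided by $(\sqrt f-1)^2$ equals $t^2/((t^2-1)(t+1))\le4/9$. Consequently,
$$
\mathbb E\big[f_i(\omega_i)^{-1/2+\chi_i/4}\,\big|\,\text{past}\big]
=1-H_i+\int_{\Omega_i}(f_i^{3/4}-f_i^{1/2})\,d\lambda\le e^{-H_i/9}.
$$
Each $H_i$ is determined by the past. So $\prod_if_i(\omega_i)^{-1/2+\chi_i/4}e^{H_i/9}$ has mean at most one given $J=n$.

If $i$ is flagged, then $f_i(\omega_i)^{1/4}\ge(4/\xi_i)^{1/16}$. It follows that $\mathbb E[e^{\Gamma/16}\mid J=n]\le\mathbb P(J=n)^{-1/2}$, and hence
$$
\mathbb Ee^{\Gamma/16}\le\sum_n\sqrt{\mathbb P(J=n)}\le\sqrt N . \tag{7}
$$

**(IV) Writing the drift as a mean.** Fix $\omega$ in this step and the next, and let $c=3/64$. We construct two probability densities, $1+\varphi_i$ and $D_i$, under which $\zeta_i$ has means $c\beta_i$ and $c\chi_iy_i(\omega_i)$ respectively.

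For the first, let
$$
k_i(o)=\tfrac1{16}|o|^{1/4}\big(f_i(o)\mathbf 1_{\Omega_i^c}(o)-1\big)\in[-1,1].
$$
Let $\varphi_i$ be the odd part of $s\mapsto k_i(\sigma(s))\,y_i(\sigma(s))/\zeta_i(s)$, with $0/0=0$. By (3), $|\varphi_i|\le1$. As $\zeta_i$ is odd and $\int y_i\,d\lambda=0$, (3) also gives $\int\zeta_i(1+\varphi_i)\,d\lambda=c\beta_i$.

On $\Omega_i^c$ we have $(\sqrt{f_i}+1)^2\le25|o|^{-1/4}$, and on $\Omega_i$ we have $(\sqrt{f_i}-1)^2\ge1$. Thus
$$
\int\varphi_i^2\,d\lambda\le\frac3{1024}\int|o|^{1/4}\big(f_i\mathbf 1_{\Omega_i^c}-1\big)^2d\lambda
\le\frac{3\cdot50}{1024}H_i\le\frac{H_i}6 .
$$
Since $(1+t)^8\le1+8t+247t^2$ on $[-1,1]$, we get $\|1+\varphi_i\|_{L^8(\lambda)}\le e^{6H_i}$.

For the second density, take $D_i=1$ if $i$ is not flagged. Otherwise let $\bar\xi_i=\max(\xi_i,1/N)$. On the two intervals $\pm[\bar\xi_i/2,\bar\xi_i]$,
$$
|y_i(\omega_i)|\le|\zeta_i|\le R_i,\qquad\text{where }R_i=\rho_i(\xi_i/2).
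$$
So some mixture of the uniform laws on these intervals gives $\zeta_i$ the mean $c\,y_i(\omega_i)$. Its density satisfies $D_i\le4/\bar\xi_i$. In both cases,
$$
\|1+\varphi_i\|_{L^8}\|D_i\|_{L^8}\le e^{6\Gamma_i},\qquad
\|1+\varphi_i\|_{L^\infty}\|D_i\|_{L^\infty}\le8N. \tag{8}
$$

**(V) Charging the drift to a list.** Let $L=L_N(\zeta)$ and $Z=\zeta(s)+\zeta(s')$, where $s,s'\sim\lambda^{\otimes d}$ are independent. Choose a new list $B$ by applying Lemma 3 to $Z$. This list does not depend on $\omega$.

We have $L_N(Z)\le2L$, $\psi_x(Z)\le|\langle Z,x\rangle|$ and $\mathbb E|\langle\zeta,x\rangle|\le2L$. Together with (4), these give
$$
\|\psi_x(Z)\|_{L^1}\le4L/N,\qquad \|\psi_x(Z)\|_{L^2}\le6NL\qquad\text{for all }x\in X.
$$

For an interval of indices $I\subseteq[d]$, let $\mathbb E_I$ denote expectation over $(s,s')$ with density
$$
\prod_{i\in I}(1+\varphi_i(s_i))\,D_i(s_i').
$$
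Then $\mathbb E_IZ=c\,v_I$. Intervals refer to the usual order on $[d]$, not the order of revelation. Call $I$ *cheap* if $|I|=1$ or $\sum_{i\in I}\Gamma_i\le(\log N)/12$.

In the first case, (8) gives $\mathbb E_I\psi_x(Z)\le32L$. In the second, the density has $L^8$ norm at most $\sqrt N$, and Hölder's inequality gives
$$
\mathbb E_I\psi_x(Z)\le\sqrt N\,\|\psi_x(Z)\|_{L^{8/7}}\le\sqrt N\,(4L/N)^{3/4}(6NL)^{1/4}\le6L .
$$

Under $\mathbb E_I$, all coordinates of $s$ and $s'$ are still independent. By Lemma 1, the centred version of $\zeta_i(s_i)$ is $\preceq4\zeta_i$. The centred version of $\zeta_i(s_i')$ is $\preceq2\varepsilon_iR_i$ for flagged $i\in I$, and has the law of $\zeta_i$ otherwise. Define $R_i=\rho_i(\xi_i/2)$ for all $i$, and write $\varepsilon R=(\varepsilon_iR_i)_i$. Since $\mathbb E\|\zeta\|_B\le2L$,
$$
\mathbb E_I\|Z-c\,v_I\|_B\le10L+2\,\mathbb E_\varepsilon\|\varepsilon R\|_B .
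$$
Now apply $\mathbb E_I$ to $\langle Z,x\rangle\le\|Z\|_B+\psi_x(Z)$. For every cheap $I$ and every $x\in X$,
$$
\langle v_I,x\rangle\le Y:=\|v\|_B^*+\frac1c\big(42L+2\,\mathbb E_\varepsilon\|\varepsilon R\|_B\big), \tag{9}
$$
where the seminorm $\|z\|_B^*$ is the maximum of $\|z_{I'}\|_B$ over all intervals $I'$.

**(VI) Conclusion.** Partition $[d]$ by repeatedly removing the longest initial interval (possibly empty) of cost at most $(\log N)/12$, and then the next index on its own. Each such pair costs more than $(\log N)/12$. We obtain at most $1+24\Gamma/\log N$ cheap intervals, so (9) yields
$$
\langle v,A\rangle\le(1+24\Gamma/\log N)\,Y\le(1153+384W)\,Y,\qquad
W=\Big(\frac{\Gamma}{16\log N}-3\Big)_+ .
$$

We now average over $\omega$. By (7), $\mathbb P(W>t)\le N^{-2}2^{-t}$ for $t\ge0$, and so $\|W\|_{L^2}\le3/N$.

The $R_i$ are independent and satisfy $\mathbb P(R_i>t)\le2\,\mathbb P(|\zeta_i|>t)$, so $\varepsilon R\preceq2\zeta$. Lemma 1(d) gives $\mathbb E\|\zeta\|_B^*\le8L$. With (4) and (6), we obtain $\mathbb EY\le CL$ and $\|Y\|_{L^2}\le CNL$. By Cauchy–Schwarz,
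$$
\mathbb E\langle v,A\rangle\le C\,L_N(\zeta).
$$
Adding (2) and (5), and using $\zeta\preceq4\kappa u$, completes the proof. ∎

Many features used in practice, such as interaction counts, are nonnegative. The bound carries over to them, with values now measured as total expected reward.

**Corollary 1.** *Suppose the $u_i$ are independent, nonnegative, integrable and not almost surely zero, and that all $x_a$ have nonnegative entries. Let $V_1$ be the optimal value with one nominator. Then $V_N\le C\kappa(V_1+L_N)$.*

**Proof.** Let $z_i$ have the law of $2\varepsilon_iu_i$, so that $u_i-\mathbb Eu_i\preceq z_i$ by Lemma 1(b). Strassen's theorem [13] states that the convex order is realised by a martingale coupling. We may thus couple each pair, independently over $i$, so that $\mathbb E[z_i\mid u_i]=u_i-\mathbb Eu_i$. Then $\mathbb E\langle u,A\rangle\le L_1+\mathbb E\langle z,A\rangle$.

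Each $u_i$ can be generated from $z_i$ and independent shared randomness, so Proposition 2 applies to the last term, with the same $\kappa$. Nonnegativity gives $V_1(z)\le2V_1$ and $L_N(z)\le2L_N$. ∎

To summarize, a system can greatly exceed the sum of its parts in this model only if some feature has large $\kappa_N$. The next section shows that for every such feature distribution, specialised pools can realise the gain.

## 4 The value of learning pool allocations

Our baseline follows the random allocation in [1]. Assume $|\mathcal A|\ge N$. The views are chosen first, and the items are then split uniformly at random into $N$ pools of nearly equal size. The nominator and ranker rules are optimised after the split. Let $V_N^{\rm rand}$ be the resulting expected value for the best choice of views. We fix the views first because adapting them to the pools is itself a way of learning the allocation.

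**Proposition 3.** *Under Assumption 1, $V_N^{\rm rand}\ge\max(V_1,L_N/4)$. Consequently, $V_N\le C\kappa\,V_N^{\rm rand}$.*

**Proof.** Give every nominator the view $S$ that attains $V_1$, and let each maximise $\langle u_S,x_a\rangle$ with a common tie-breaking rule. The overall maximiser is always nominated, so $V_N^{\rm rand}\ge V_1$.

Next take a list $\mathcal C$ of exactly $N$ items that attains $L_N$. Each pool meeting $\mathcal C$ nominates one of its items from $\mathcal C$ uniformly at random. Given its size $k$, the nominated subset of $\mathcal C$ is uniform and independent of $u$.

The ranker serves the best item of $\mathcal C$ if it was nominated, and a uniform nominated item of $\mathcal C$ otherwise. All items have mean zero, so this earns
$$
\frac kNL_N-\frac{N-k}{N}\cdot\frac{L_N}{N-1}=\frac{k-1}{N-1}L_N .
$$
Every pool has at least $|\mathcal A|/(2N)$ items. After $j$ items of $\mathcal C$ have been placed, the next one therefore lands in a new pool with probability at least $(N-j)/(2N)$. Summing over $1\le j<N$ gives $\mathbb E[k-1]\ge(N-1)/4$. The last claim follows from Proposition 2. ∎

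**Proposition 4.** *Let $\mu$ be any symmetric integrable law that is not concentrated at zero. For each $N\ge2$, there are an integer $2\le n\le N$ and an instance with i.i.d. features of law $\mu$ such that*
$$
V_n\ \ge\ \frac{\kappa_N(\mu)}{17}\,\max\big(V_1+L_n,\ V_n^{\rm rand}\big)\ >\ 0 .
$$
*The value $V_n$ is attained by linear nominators with disjoint pools of equal size.*

**Proof.** Choose $n_0,M_0$ in the definition of $\kappa_N$ whose ratio is at least $\frac{16}{17}\kappa_N$. Set $n=\max(2,\lceil n_0\rceil)$ and $M=\max(2,\lceil M_0\rceil)$. Then $n\le M\le2M_0$, so
$$
m(nM)/m(M)\ge\tfrac8{17}\kappa_N .
$$
Take $nM$ items and $nM$ features, and let item $a$ have reward $u_a$. Divide them into $n$ blocks of size $M$, and let the admissible views be the blocks.

If each nominator has its own block as both pool and view, the best item is always nominated. Lemma 2 gives $V_n\ge m(nM/2)/2\ge m(nM)/4$. It also gives $V_1\le m(M)$ and $L_n\le m(M)$.

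Now fix any views and draw the pools at random. Each pool contains on average $M/n$ items that its nominator can see, making $M$ such items in total. If a nominator proposes an item that it cannot see, the reward has law $\mu$ conditionally on that decision. Hence, for every $t\ge0$,
$$
V_n^{\rm rand}\le t+(M+n)\,\mathbb E(u_1-t)_+ .
$$
Minimising over $t$ gives $V_n^{\rm rand}\le m((M+n)/2)\le m(M)$. Both ratios are therefore at least $m(nM)/(8m(M))\ge\kappa_N/17$. ∎

Since $\kappa_n\le\kappa_N$, Propositions 2–4 determine the worst case. For i.i.d. features of law $\mu$, taking suprema over all catalogues, all view families and $2\le n\le N$,
$$
\boxed{\ \sup\frac{V_n}{V_1+L_n}\ \asymp\ \sup\frac{V_n}{V_n^{\rm rand}}\ \asymp\ \kappa_N(\mu)\ }
$$
with constants that depend on neither $\mu$ nor $N$.

Independence cannot be dropped. Take the example for the sparse law in the last row of the table, with $p=N^{-2}$. Write each $u_a$ as the average of two uniform signs that agree with probability $p$, and treat these signs as the features. Every feature now has $\kappa_N=1$, yet both ratios are still at least $N/17$.

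## 5 Other related work

**Two-stage recommenders.** Earlier work studies exploration [2], off-policy learning [3], policy gradients for the first stage [4], and the failure of stagewise proxy objectives [5]. These papers, like [1], analyse or improve particular ways of training. We know of no earlier bound on what all training methods can gain over the separate parts, or over random pools.

**Suprema of linear processes.** The closest mathematical results extend the two tools behind Proposition 1. Latała and Tkocz [6] prove Sudakov minoration when $\|u_i\|_p\le\alpha(p/q)\|u_i\|_q$ for $p\ge q\ge2$. Latała and Strzelecka [7] compare weak and strong moments when $\|u_i\|_{2p}\le\alpha\|u_i\|_p$ for $p\ge2$, with a constant $C^{\log_2^2\alpha}$. Each condition is necessary for the corresponding statement in the i.i.d. case. Recent characterisations of such suprema assume log-concave tails [8].

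Both moment conditions exclude log-normal and Pareto features. The first also excludes Weibull features of shape below one, for which our factor is still bounded. Proposition 2 needs only a first moment, and its dependence on the law is optimal. Coordinate vectors, which form our extremal catalogue, also serve as the test set in the necessity proof of [7].

**Sources of the techniques.** The core–tail split, and the comparison of an optimal design with two simple ones, follow work on auctions [14, 15]. Revealing a conditioned product measure one coordinate at a time comes from Marton's approach to concentration [9]. Lemma 3 is the standard greedy argument for submodular maximisation [10]. Kleinberg and Raghu [16] use top-quantile scores similar to $m$ to evaluate teams by their best members.

## 6 Discussion

Our **first conclusion** is that, for linear rewards with independent symmetric features, one statistic of one feature determines how far a two-stage system can exceed its parts. Our **second conclusion** is that the same statistic determines the largest benefit of learning pools. With light tails, the improvements reported in [1] can be pushed by at most a constant factor in this model, however many nominators are used. With power-law or very sparse features, the gain can be polynomial in their number.

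The results have several limitations. The constant in Proposition 2 is large, so the proposition describes scaling and does not rule out practically valuable gains. We bound ratios of values, not ratios of regrets, and we do not treat precision or recall. Our nominators are limited by their information and not by their functional form, so any features read by a gate that changes their nominations must be counted in their views.

Three questions remain open: (i) whether the constant 6 in Proposition 1 can be lowered to 1, the least that nominators with empty views allow; (ii) what replaces $\kappa_N$ for dependent features; and (iii) how the answer changes when several items are served.

## A Auxiliary lemmas

All random variables below are integrable. The first two lemmas collect standard facts.

**Lemma 1.**

*(a) For symmetric real $Y$ and $Z$, we have $Y\preceq Z$ if and only if $m_Y\le m_Z$. Moreover, if $K\ge1$ and $\mathbb P(|Y|>t)\le K\,\mathbb P(|Z|>t)$ for all $t\ge0$, then $Y\preceq KZ$.*

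*(b) For any real $Y$, $Y-\mathbb EY\preceq2\varepsilon Y$.*

*(c) Suppose $(Y_i)$ is adapted to a filtration, the law of each $Y_i$ given the past is $\preceq Z_i$, and the $Z_i$ are independent. Then $(Y_i)_i\preceq(Z_i)_i$.*

*(d) For any seminorm and any vector $z$ with independent symmetric coordinates, $\mathbb E\max_I\|z_I\|\le4\,\mathbb E\|z\|$, where $I$ ranges over intervals.*

**Proof.** (a) The even part of a convex function is a constant plus a nonnegative mixture of the functions $(|y|-t)_+$, $t\ge0$. It thus suffices to compare these functions. The first claim follows from the identities
$$
m_Y(M)=\min_{t\ge0}\{t+M\,\mathbb E(|Y|-t)_+\},\qquad
\mathbb E(|Y|-t)_+=\sup_{M\ge1}\frac{m_Y(M)-t}{M}.
$$
For the second, $\mathbb E(|Y|-t)_+\le K\,\mathbb E(|Z|-t)_+\le\mathbb E(K|Z|-t)_+$.

(b) With an independent copy $Y'$, Jensen's inequality gives $Y-\mathbb EY\preceq Y-Y'$. The latter has the law of the average of $2\varepsilon Y$ and $-2\varepsilon Y'$.

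(c) Replace $Y_i$ by $Z_i$ one coordinate at a time, starting from the last.

(d) An interval is the difference of two initial segments. Lévy's inequality [11] states that $\mathbb P(\max_k\|z_{[k]}\|>t)\le2\,\mathbb P(\|z\|>t)$. ∎

**Lemma 2.** *Let $Z$ be symmetric and $k\ge2$. Then*
$$
\min_{t\ge0}\{t+k\,\mathbb E(Z-t)_+\}=m_Z(k/2).
$$
*For integer $k$, any $Y_1,\dots,Y_k\preceq Z$ satisfy $\mathbb E\max(0,Y_1,\dots,Y_k)\le m_Z(k/2)$. Independent copies of $Z$ satisfy $\mathbb E\max_{j\le k}Z_j\ge m_Z(k/2)/2$.*

**Proof.** The identity follows from symmetry and the first identity in the proof of Lemma 1. The upper bound follows from $\max(0,Y_1,\dots,Y_k)\le t+\sum_j(Y_j-t)_+$.

For the lower bound, select the first of $Z_1,\dots,Z_{k-1}$ that falls in the top $1/k$ fraction of its law, splitting atoms at random. Select $Z_k$ if there is none. The first case has probability $1-(1-1/k)^{k-1}\ge1/2$ and conditional mean $m_Z(k/2)$. The second has conditional mean zero. ∎

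**Lemma 3.** *Let $0\in X$ and let $z$ be any random vector. There is a list $B\subseteq X$ with $0\in B$ and $|B|\le N$ such that*
$$
\mathbb E\big(\langle z,x\rangle-h_B(z)\big)_+\le2L_N(z)/N\qquad\text{for all }x\in X.
$$

**Proof.** The left side is the increase in $\mathbb Eh_B(z)$ from adding $x$ to $B$. Start from $\{0\}$ and add the best point $N-1$ times. The increases sum to at most $L_N(z)$, so one of them is at most $L_N(z)/(N-1)$. Take the list just before that step. ∎

The last two lemmas use the notation from the proof of Proposition 2.

**Lemma 4.** $\ \mathbb E\max_{n\le N}\|w_{S_n}\|_X\le8\kappa V_1$.

**Proof.** Let $\hat w_i=\operatorname{sgn}(\omega_i)\,q_i(\xi_i/N)\,\mathbf 1\{\xi_i\le1/N\}$, and write $m=m_{u_i}$. For $M\ge N$ we have $m_{\hat w_i}(M)=m(NM)\le\kappa\,m(M)$. For $M<N$,
$$
m_{\hat w_i}(M)=\tfrac MN\,m(N^2)\le\kappa\,\tfrac MN\,m(N)\le\kappa\,m(M).
$$
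Thus $\hat w\preceq\kappa u$.

Give each coordinate an independent uniform colour in $[N]$, and let $w^{(j)}$ be the part of $\hat w$ with colour $j$. Each $w^{(j)}$ has the law of $w$. Fix $S\in\mathcal S$, and put $Y_j=\|w_S^{(j)}\|_X$ and $t=4\kappa V_1$. The joint law is unchanged when the sign of any colour class is flipped, so Jensen's inequality gives
$$
\mathbb E\max_jY_j\le\mathbb E\|\hat w_S\|_X\le t/2 .
$$

Given $w^{(j)}$, the coordinates of $\hat w-w^{(j)}$ are independent and symmetric. Coordinate $i$ is zero if $w_i^{(j)}\ne0$. Otherwise its tail is that of $\hat w_i$ multiplied by $(1-1/N)/\mathbb P(w_i^{(j)}=0)\le1$. The same argument therefore gives $\mathbb E[\max_{l\ne j}Y_l\mid w^{(j)}]\le t/2$. By Markov's inequality,
$$
\frac t2\ \ge\ \sum_j\mathbb E\Big[(Y_j-t)_+\mathbf 1\big\{\max_{l\ne j}Y_l\le t\big\}\Big]\ \ge\ \frac N2\,\mathbb E\big(\|w_S\|_X-t\big)_+ .
$$
The first inequality holds because at most one summand is nonzero. Applying this to each $S_n$ gives $\mathbb E\max_n\|w_{S_n}\|_X\le t+N\cdot t/N=2t$. ∎

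**Lemma 5.** *The envelope satisfies $\zeta\preceq4\kappa u$, and (4) holds for every seminorm.*

**Proof.** Fix a coordinate and $M\ge1$. For $1/N<s\le1/M$,
$$
\rho(s)\le m(s^{-4/3})\le\kappa\,m(s^{-2/3})\le\kappa\,(sM)^{-2/3}\,m(M).
$$
This range contributes at most $3\kappa\,m(M)$ to $M\int_0^{1/M}\rho(s)\,ds$. The range $s\le1/N$ contributes at most
$$
\min(1,M/N)\,m(N^2)\le\kappa\min(1,M/N)\,m(N)\le\kappa\,m(M).
$$
Lemma 1(a) and (c) give the first claim.

For the second, let $b_i=q_i(N^{-2})$. We have $|\zeta_i|\le b_i$, with equality with probability at least $1/N$. Hence $\zeta\preceq\varepsilon b\preceq N\zeta$. The Khinchin–Kahane inequality [12] states that $(\mathbb E\|\varepsilon b\|^2)^{1/2}\le\sqrt2\,\mathbb E\|\varepsilon b\|$, and (4) follows. ∎
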